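# Sharp Error Bounds for General Iterative Methods for a Once-Shuffled System of Equilibrium Problems and a Constrained Convex Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the order of the resolvents affects the implicit and explicit general iterative schemes for $M\ge10$ equilibrium problems and a constrained convex minimization problem. We assume a multiplier-type condition, fixed resolvent parameters, a fixed gradient step between half the critical value and the critical value (excluded), and suitable weights of order $1/n$. In the worst order, the squared error is of order $\min\{1,M/n\}$. Suppose instead that the order is drawn at random once and then kept, and that all but $q\ge1$ of the equilibrium problems are minimization problems. Then the worst-case mean-square error has the exact order
$$\min\{1,\ M/n,\ n^{-1/2}+q/n\}.$$
The term $n^{-1/2}$ comes from a resonance that reshuffling removes. For the explicit scheme, the lower bounds hold at some index between $n$ and $2n$.

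## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given bifunctions $F_1,\dots,F_M:C\times C\to\mathbb R$, the system of equilibrium problems of Combettes and Hirstoaga [2] asks for $x\in C$ with
$$F_k(x,y)\ge0,\qquad \forall y\in C,\quad k=1,\dots,M.\tag{1}$$
We also require $x$ to solve
$$\text{minimize }\{f(x):x\in C\},\tag{2}$$
where $f$ is convex and $\nabla f$ is $\nu$-inverse strongly monotone. The set $\Omega$ of common solutions is assumed nonempty.

Extending work of Marino and Xu [3] and Tian and Liu [4], Duan [1] studied the strong convergence of the schemes
$$x_n=\alpha_n\gamma Vu_n+(I-\mu\alpha_nA)S_nu_n,\tag{3}$$
$$x_{n+1}=\alpha_n\gamma Vu_n+(I-\mu\alpha_nA)S_nu_n.\tag{4}$$
Here $S_n$ is the nonexpansive part of a gradient projection step, $T_k$ is a resolvent of $F_k$, and
$$u_n=\Theta x_n,\qquad \Theta=T_{\pi(M)}\cdots T_{\pi(1)}.$$
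The order $\pi$ is the same at every step. No rate is given in [1].

For viscosity iterations, Sabach and Shtern [5] bound the residual of the iterated mapping by $O(1/n)$. Recent rates under error bounds appear in [6, 7]. A small residual of the product $\Theta$, however, says little about its factors when $M$ is large.

Random orders have been studied for linear systems by Oswald and Zhou [8] and by Sun and Ye [9]. For stochastic gradient descent, Safran and Shamir [10] and Mishchenko et al. [11] compare shuffling once with reshuffling. Their upper bounds use small steps. In (3) and (4), each resolvent is applied in full to a point that already depends on the whole order.

In this paper we determine what a single random relabelling of (1) achieves, under the multiplier-type condition (8) below. For a fixed step $\lambda_n\equiv\lambda\in[\nu,2\nu)$, one general equilibrium problem and any number of minimization problems, it gives a mean-square error $O(\sqrt{\alpha_n})$, independently of $M$ and of the dimension. We construct linear problems showing that the exponent $1/2$ cannot be improved. We also show that independence of $M$ is lost if $\lambda_n$ approaches $2\nu$ as quickly as in the numerical example of [1]. To our knowledge, both the bound independent of $M$ and the matching lower bound are new.

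## 2. Preliminaries

Every bifunction $F$ is assumed to satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [2]). *For $r>0$ and $x\in H$, exactly one point $z=T_r^Fx\in C$ satisfies $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed points are the equilibria of $F$.*

Adding two defining inequalities and using (A2) gives
$$\Big\langle \frac{x-T_s^Fx}{s}-\frac{y-T_t^Fy}{t},\ T_s^Fx-T_t^Fy\Big\rangle\ge0.\tag{5}$$
Taking $y=x$, we obtain
$$\|T_s^Fx-T_t^Fx\|\le|1-t/s|\,\|x-T_s^Fx\|.\tag{6}$$

We fix $r_k>0$ and put $T_k=T_{r_k}^{F_k}$. We call $F_k$ *potential* if $F_k(x,y)=f_k(y)-f_k(x)$ for a convex lower semicontinuous $f_k:C\to\mathbb R$. Then $T_r^{F_k}$ is a proximal mapping, and $I-T_r^{F_k}$ is the gradient of a convex function, the Moreau envelope [12].

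Let $V:C\to H$ be $l$-Lipschitzian, and let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$. Fix $\kappa\in(0,1/2]$. We assume that $\mu,\gamma>0$ satisfy
$$\tau-\gamma l\ge\kappa,\qquad \tau:=\mu(\bar\gamma-\mu\|A\|^2/2).$$
Since $\|I-\mu A\|^2\le1-2\tau$, we have $\tau\le1/2$, $\mu\|A\|\le2$, and $\|I-\mu\alpha A\|\le1-\alpha\tau$ for $\alpha\in[0,1]$. **Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $\kappa$.**

As in [1], define $S_n$ by
$$P_C(I-\lambda_n\nabla f)=\beta_nI+(1-\beta_n)S_n,\qquad \lambda_n=2\nu(1-2\beta_n).$$
We always take $\alpha_n\in(0,1/2]$ and $\beta_n\in(0,1/4]$. For the explicit scheme (4) we also require
$$\alpha_n=\frac2{\kappa n+4},\qquad 0\le\beta_n-\beta_{n+1}\le\alpha_n^2.\tag{7}$$
These weights follow [5]. Both constant $\beta_n$ and the choice $\beta_n=1/(4n)$ of [1] are allowed.

**Lemma 2.** *The mapping $S_n$ is nonexpansive on $C$. For $x\in C$ and $p\in\Omega$,*

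1. $\|S_nx-p\|^2\le\|x-p\|^2-\frac{\beta_n}2\|x-S_nx\|^2$;
2. $\|x-P_C(x-\nu\nabla f(x))\|\le2\|x-S_nx\|$;
3. $\|S_{n+1}x-S_nx\|\lesssim|\beta_{n+1}-\beta_n|\,\|x-p\|$.

*Proof.* Put $\beta=\beta_n$, $d=x-y$, $g=\lambda_n(\nabla f(x)-\nabla f(y))$ and $h=(I-S_n)x-(I-S_n)y$. Inverse strong monotonicity and the firm nonexpansivity of $P_C$ give
$$\|d-(1-\beta)h\|^2\le\|d\|^2-\tfrac{2\beta}{1-2\beta}\|g\|^2-\|(1-\beta)h-g\|^2\le\|d\|^2-2\beta(1-\beta)^2\|h\|^2.$$
Hence $2\langle d,h\rangle\ge(1+2\beta)(1-\beta)\|h\|^2\ge(1+\beta/2)\|h\|^2$. This proves nonexpansivity and item 1.

For $F(z,y)=\langle\nabla f(x),y-z\rangle$ we have $T_\lambda^Fx=P_C(x-\lambda\nabla f(x))$, so $x-S_nx=(x-T_{\lambda_n}^Fx)/(1-\beta_n)$. Items 2 and 3 follow from (6), because $\nu\le\lambda_n<2\nu$ and $\|x-S_nx\|\le2\|x-p\|$. ∎

Let $x^*\in\Omega$ be the unique solution of $\langle(\gamma V-\mu A)x^*,p-x^*\rangle\le0$ for all $p\in\Omega$. Put $w=(\gamma V-\mu A)x^*$ and
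$$\rho(x)=\max\Big\{\|x-P_C(x-\nu\nabla f(x))\|,\ \max_k\|x-T_kx\|\Big\}.$$
Our *multiplier-type condition* is that, for some $W\ge\max\{\|w\|,\|x_1-x^*\|\}$,
$$\langle w,x-x^*\rangle\le W\rho(x),\qquad\forall x\in C.\tag{8}$$
The requirement on $x_1$ concerns only scheme (4).

Condition (8) follows from any linear error bound for $\Omega$ in terms of $\rho$. For projections $T_k=P_{K_k}$, it also holds if $w=\sum w_k$, with $w_k$ normal to $K_k$ at $x^*$ and $\sum\|w_k\|\le W$. Rescaling reduces everything to $W=1$; in general, squared errors are multiplied by $W^2$.

**Definition 3.** $\mathcal P(M,q)$ is the class of problems that satisfy (8) with $W=1$ and have $M$ bifunctions, at most $q$ of which are not potential.

**Lemma 4.** *Assume (7), and let $\omega_n/\alpha_n$ be positive and nondecreasing. If $a_{n+1}\le(1-\frac34\kappa\alpha_n)a_n+K\alpha_n\omega_n$ with $K\ge0$, then $a_n\le\max\{a_1/\omega_1,4K/\kappa\}\,\omega_n$.*

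*Proof.* We have $\omega_{n+1}\ge\omega_n\alpha_{n+1}/\alpha_n\ge(1-\kappa\alpha_n/2)\omega_n$. The claim follows by induction. ∎

For a bounded random vector $X$, put $\sigma(X)=(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$. This is a seminorm, and $\mathbb E\|X-y\|^2=\sigma(X)^2+\|\mathbb EX-y\|^2$. Therefore every nonexpansive $T$ on a closed convex set containing the values of $X$ satisfies
$$\sigma(TX)^2+\|\mathbb ETX-T\mathbb EX\|^2\le\sigma(X)^2.\tag{9}$$

## 3. Main Result

To produce a uniformly random order, give the index $k$ a label $t_k$, with the labels independent and uniform on $[0,1]$, and sort by label.

Let $x$ be a bounded random vector, which may depend on all the labels. Let $z(t)$ be the result of applying to $x$, in order, the $T_k$ with $t_k\le t$. We call $z$ the *sweep* from $x$, and put
$$g_k=z(t_k-)-z(t_k),\qquad Q=\mathbb E\sum_k\|g_k\|^2.$$
We first compare the sweep with a deterministic flow of Yosida approximations.

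**Lemma 5.** *Let $\Lambda\ge100$ and $B_k=(I-T^{F_k}_{\Lambda r_k})/\Lambda$. Let $y$ be a nonrandom solution of $y'=-\sum_kB_ky$ on $[a,b]\subset[0,1]$. Put*
$$N(t)=\mathbb E\|z(t)-y(t)\|^2,\qquad J=\int_a^b\sum_k\|B_ky(t)\|^2dt.$$
*Then*
$$N(b)+\frac{\Lambda J}{10}\le\Big(1+\frac{300}\Lambda\Big)N(a)+4\Lambda Q.\tag{10}$$

*Proof.* Assume first that $b-a\le1/2$. Define a piecewise constant process $Y$ by $Y(a)=y(a)$ and, at each $t_k\in(a,b]$,
$$Y(t_k)=Y(t_k-)-h_k,\qquad h_k=B_kY(t_k-).$$
Sums over jumps below run over these indices.

*Step 1. We compare $z$ with $Y$.* Since $T^{F_k}_{\Lambda r_k}Y(t_k-)=Y(t_k)-(\Lambda-1)h_k$, inequality (5) gives
$$\langle g_k-h_k,\ z(t_k)-Y(t_k)\rangle\ge-(\Lambda-1)\langle g_k-h_k,h_k\rangle.$$
Also $2\langle g_k-h_k,h_k\rangle\le\|g_k\|^2-\|h_k\|^2$. Expanding the square at each jump and summing, we get
$$\mathbb E\|z(b)-Y(b)\|^2\le N(a)+(\Lambda-1)\,\mathbb E\sum(\|g_k\|^2-\|h_k\|^2).\tag{11}$$
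This argument is pathwise, so the dependence of $x$ on the labels does no harm.

*Step 2. We compare $Y$ with $y$.* Put $E=Y-y$ and $\bar h_k=B_ky(t_k)$. Between jumps, $(\|E\|^2)'=2\langle E,\sum_kB_ky\rangle$. The operator $B_k$ is $\Lambda$-inverse strongly monotone, so the jump of $\|E\|^2$ at $t_k$ is at most
$$-2\langle E(t_k-),\bar h_k\rangle-2(\Lambda-1)\|h_k-\bar h_k\|^2+2\|\bar h_k\|^2.$$

Let $\xi_k(t)=\mathbf 1\{t_k\notin(a,t)\}/(1-t+a)$. For fixed $t$, these variables are independent, with mean $1$ and variance at most $1$. For $c\in[a,b]$,
$$\mathbb E\big[\mathbf 1\{a<t_k\le c\}\langle E(t_k-),\bar h_k\rangle\big]=\int_a^c\mathbb E\big[\xi_k(t)\langle E(t-),B_ky(t)\rangle\big]dt.$$
Indeed, both sides equal $\int_a^c\mathbb E\langle Y^k(t-)-y(t),B_ky(t)\rangle dt$, where $Y^k$ is built without the index $k$ and is independent of $t_k$.

Put $e^*=\sup_t\mathbb E\|E(t)\|^2$. Since $\mathbb E\sum\|\bar h_k\|^2=J$, the Cauchy–Schwarz inequality yields
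$$\begin{aligned}\mathbb E\|E(c)\|^2+2(\Lambda-1)\mathbb E\sum_{a<t_k\le c}\|h_k-\bar h_k\|^2&\le2J+2\int_a^c\mathbb E\Big\langle E,\sum_k(1-\xi_k)B_ky\Big\rangle dt\\&\le2J+\sqrt{2e^*J}.\end{aligned}$$
It follows that $e^*\le6J$, and then that $\mathbb E\sum\|h_k-\bar h_k\|^2\le J/4$. By the triangle inequality, $\mathbb E\sum\|h_k\|^2\ge J/4$.

*Step 3. We combine the comparisons.* We have
$$N(b)\le(1+100/\Lambda)\,\mathbb E\|z(b)-Y(b)\|^2+(1+\Lambda/100)\,6J.$$
With (11), this gives
$$N(b)+\Lambda J/10\le(1+100/\Lambda)\Big(N(a)+\Lambda\,\mathbb E\sum\|g_k\|^2\Big).$$
For a general interval, apply this to its two halves and use $(1+100/\Lambda)^2\le1+300/\Lambda\le4$. ∎

The next lemma shows that a sweep which nearly returns to its starting point has a nearly constant mean.

**Lemma 6.** *Suppose at most $q$ bifunctions are not potential. Put $m(t)=\mathbb Ez(t)$ and $\sigma_t=\sigma(z(t))$. Assume that $\sup_t\sigma_t\le R$, $Q\le\varepsilon^2$ and $\sigma_0\le\sigma_1+\varepsilon$, where $\varepsilon>0$. Then*
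$$\sigma_1^2-\sigma_0^2\lesssim\varepsilon R+\varepsilon^2,\tag{12}$$
$$\|m(s)-m(1)\|\lesssim\|m(0)-m(1)\|+\sqrt{\varepsilon R}+\sqrt{q+1}\,\varepsilon,\qquad s\in[0,1].\tag{13}$$

*Proof.* Take $\Lambda=100+R/\varepsilon$. If $y(a)=m(a)$, then (10) gives
$$\sigma_b^2+\|m(b)-y(b)\|^2+\Lambda J/10\le\sigma_a^2+304\Lambda\varepsilon^2.$$
The interval $[0,1]$ gives (12). The interval $[s,1]$, together with $\sigma_0^2-\sigma_1^2\le2R\varepsilon$, gives $\sigma_0^2\le\sigma_s^2+306\Lambda\varepsilon^2$.

Now let $y$ start from $m(0)$, and use the interval $[0,s]$. We obtain
$$\|m(s)-y(s)\|^2\le610\Lambda\varepsilon^2,\qquad J:=\int_0^1\sum_k\|B_ky\|^2dt\le6100\,\varepsilon^2.$$

The sum of the $B_k$ over the potential indices is $\nabla\Psi$ for a convex $\Psi$. Let $\hat y'=-\nabla\Psi(\hat y)$ and $\hat y(0)=m(0)$. By monotonicity of $\nabla\Psi$ and the Cauchy–Schwarz inequality, $\|y(s)-\hat y(s)\|\le\sqrt{qJ}$.

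Convex gradient curves are self-contracted [13]. Indeed,
$$\tfrac d{dt}\|\hat y(t)-\hat y(1)\|^2\le2\big(\Psi(\hat y(1))-\Psi(\hat y(t))\big)\le0.$$
Thus $\|\hat y(s)-\hat y(1)\|\le\|\hat y(0)-\hat y(1)\|$, and (13) follows by the triangle inequality. ∎

**Theorem 7.** *Consider a problem in $\mathcal P(M,q)$. Let $\{x_n\}$ be generated by (3), or by (4) under (7).*

*(i) For every fixed order, $\|x_n-x^*\|^2\lesssim\min\{1,\alpha_nM\}$.*

*(ii) If one uniformly random order is used at all steps, then*
$$\mathbb E\|x_n-x^*\|^2\lesssim\min\Big\{1,\ \alpha_nM,\ \sqrt{\alpha_n}+\alpha_nq+\frac{\alpha_n}{\beta_n}\Big\}.$$

*(iii) If (4) uses an independent uniformly random order at each step, then*
$$\mathbb E\|x_n-x^*\|^2\lesssim\alpha_n(q+\log M+1/\beta_n).$$

*Proof.* Write $x,u,S,\alpha,\beta$ for $x_n,u_n,S_n,\alpha_n,\beta_n$. Let $x^+$ be $x_n$ in (3) and $x_{n+1}$ in (4). In case (iii), expectations are conditional on $x_n$ unless stated otherwise.

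*Step 1. We bound the iterates.* We have $x^+-x^*=\alpha w+d$, where
$$\|d\|\le\alpha\gamma l\|u-x^*\|+(1-\alpha\tau)\|Su-x^*\|.\tag{14}$$
Hence $\|x^+-x^*\|\le(1-\kappa\alpha)\|x-x^*\|+\alpha$. All iterates therefore lie within $1/\kappa$ of $x^*$, and $\|x^+-Su\|\lesssim\alpha$.

In cases (i) and (ii) there is a constant $K\ge1$, depending only on $\kappa$, such that
$$\|x-Su\|\le K\alpha.\tag{15}$$
For (3) this has just been shown. For (4), condition (7) and Lemma 2 give
$$\|x_{n+2}-x_{n+1}\|\le(1-\kappa\alpha_{n+1})\|x_{n+1}-x_n\|+O(\alpha_n^2).$$
Since $\alpha_{n+1}\ge\frac34\alpha_n$, Lemma 4 yields $\|x_{n+1}-x_n\|\lesssim\alpha_n$, and (15) follows.

*Step 2. We reduce the theorem to a residual estimate.* Put
$$a=\mathbb E\|x-x^*\|^2,\quad D=a-\mathbb E\|Su-x^*\|^2,\quad Z=a+D/\alpha,\quad\bar u=\mathbb Eu.$$
By firm nonexpansivity and Lemma 2,
$$Q+\tfrac\beta2\,\mathbb E\|u-Su\|^2\le D.\tag{16}$$
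Squaring (14) by convexity, and using $\|d+\alpha w\|^2\le\|d\|^2+2\alpha\langle w,d+\alpha w\rangle$, we obtain
$$\mathbb E\|x^+-x^*\|^2\le(1-\kappa\alpha)a-\tfrac12D+2\alpha\,\mathbb E\langle w,x^+-x^*\rangle.$$
By (8) applied at $\bar u\in C$, the last expectation is at most $\rho(\bar u)+\mathbb E\|u-Su\|+O(\alpha)$.

Suppose that, for some $\omega=\omega_n\ge\alpha_n$,
$$\rho(\bar u)+\mathbb E\|u-Su\|\lesssim\sqrt{\omega Z}+\omega.\tag{17}$$
Young's inequality then gives
$$\mathbb E\|x^+-x^*\|^2\le(1-\tfrac34\kappa\alpha)a+O(\alpha\omega).$$
For (3), this means $a\lesssim\omega$. For (4), take total expectations and apply Lemma 4; in each case below, $\omega_n/\alpha_n$ is nondecreasing. So it remains to prove (17).

Let $\zeta_k$ be the input of $T_k$ in the sweep. We repeatedly use that $I-T_k$ and $I-S$ are $2$-Lipschitzian, and item 2 of Lemma 2.

*Step 3. We prove (i).* Any two points of the sweep are within $\sqrt{MD}$ of each other. Thus $\|u-T_ku\|\lesssim\sqrt{MD}$, and (15) gives $\|u-Su\|\le\sqrt{MD}+K\alpha$. So (17) holds with $\omega=\alpha M$.

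*Step 4. We prove (ii).* Put $\varepsilon=\sqrt{2D}+K\alpha$ and
$$\Delta=\sqrt{D/\beta}+\varepsilon^{1/2}a^{1/4}+\sqrt{q+1}\,\varepsilon.$$
By (15) and (16), both $\mathbb E\|u-Su\|$ and $\mathbb E\|x-u\|$ are $\lesssim\Delta$.

By (9) and (15), $\sigma(x)\le\sigma(Su)+K\alpha\le\sigma(u)+K\alpha$. Hence Lemma 6 applies with $R=\sqrt a$. From (9) and (12),
$$\|\mathbb ESu-S\bar u\|^2\le[\sigma(u)^2-\sigma(x)^2]+[\sigma(x)^2-\sigma(Su)^2]\lesssim\varepsilon\sqrt a+\varepsilon^2.$$
Therefore $\|\bar u-S\bar u\|\lesssim\Delta$.

Now fix $k$ and condition on $t_k=s$. Denote the conditional versions of $\mathbb E,a,Q$ by $\mathbb E_s,a_s,Q_s$. Let $\tilde z$ be the sweep from $x$ with $T_k$ deleted, and let $\tilde g_j$ be its steps. It agrees with $z$ before time $s$. Firm nonexpansivity, telescoped after time $s$, gives
$$\|\tilde z(1)-u\|^2+\sum_{j\ne k}\|\tilde g_j-g_j\|^2\le\|g_k\|^2.$$
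Thus $\mathbb E_s\sum_j\|\tilde g_j\|^2\le2Q_s$. Conditionally, we also have
$$\sigma(x)\le\sigma(u)+K\alpha\le\sigma(\tilde z(1))+\sqrt{Q_s}+K\alpha.$$

The remaining labels are still independent and uniform. So Lemma 6 applies to $\tilde z$, with $R=\sqrt{a_s}$ and $\varepsilon_s=\sqrt{2Q_s}+K\alpha$. Since $\tilde z(s)=\zeta_k$, it gives
$$\|\mathbb E_s\zeta_k-\mathbb E_su\|\lesssim\mathbb E_s\|x-u\|+\varepsilon_s^{1/2}a_s^{1/4}+\sqrt{q+1}\,\varepsilon_s.$$
Integrating over $s$ and using Hölder's inequality, we get $\|\mathbb E\zeta_k-\bar u\|\lesssim\Delta$.

Next, $\mathbb E\|\zeta_k-T_k\zeta_k\|^2\le Q$. By (9),
$$\|\mathbb ET_k\zeta_k-T_k\mathbb E\zeta_k\|^2\le\sigma(\zeta_k)^2-\sigma(T_k\zeta_k)^2\le2\sqrt{aQ}.$$
Hence $\|(I-T_k)\mathbb E\zeta_k\|\lesssim\Delta$, and so $\|\bar u-T_k\bar u\|\lesssim\Delta$. We have shown that $\rho(\bar u)\lesssim\Delta$.

Finally, $D\le\alpha Z$, $a\le Z$ and $a\lesssim1$, so
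$$\varepsilon^{1/2}a^{1/4}\lesssim(\sqrt\alpha\,Z)^{1/2}+\sqrt\alpha.$$
Thus (17) holds with $\omega=\sqrt\alpha+\alpha q+\alpha/\beta$. Together with (i), this proves (ii).

*Step 5. We prove (iii).* We compare later points of the sweep with earlier ones, as in the last-iterate argument of [14].

For a potential index $j$, write $I-T_j=\nabla\psi_j$, where $\psi_j$ is the Moreau envelope normalized by $\psi_j(x^*)=0$. Then
$$2\psi_j(z)=2r_j\big(f_j(T_jz)-f_j(x^*)\big)+\|z-T_jz\|^2\ge\|\nabla\psi_j(z)\|^2.$$
Convexity of $\psi_j$ and the defining inequality of $T_j$ give, respectively,
$$\|T_jz-y\|^2\le\|z-y\|^2+2\psi_j(y),\qquad 2\psi_j(z)\le\|z-x^*\|^2-\|T_jz-x^*\|^2.$$
Put $\psi_j=0$ for the other indices.

Let $z_0=x,\dots,z_M=u$ be the points of the sweep, and put $b_i=\mathbb E(\|z_i-x^*\|^2-\|z_{i+1}-x^*\|^2)$. For $i<i'$, induction on $i'$ gives
$$\|z_{i'}-z_i\|\le\Big(\sum_{i<h\le i'}2\psi_{\pi(h)}(z_i)\Big)^{1/2}+\sum_{\substack{i<h\le i'\\ F_{\pi(h)}\text{ not potential}}}\|g_{\pi(h)}\|.$$
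The order is independent of $x$. By exchangeability, the first sum therefore has expectation at most $(i'-i)b_i$.

Let $L=\lfloor\log_2M\rfloor$, $i_0=0$ and $i_{L+1}=M$. For $1\le r\le L$, let $i_r$ minimize $b_i$ on $[2^{r-1},2^r)$. Then $\sum_r(i_{r+1}-i_r)b_{i_r}\le4D$. Summing over the intervals between consecutive $i_r$, we obtain
$$\mathbb E\|u-x\|\le(2\sqrt{L+1}+\sqrt q)\sqrt D.$$
The same bound holds for $\mathbb E\|u-T_k\zeta_k\|$: condition on the order up to and including $k$, apply the bound to the remaining indices, and use Jensen's inequality.

Now
$$\mathbb E\|u-\bar u\|\le2\,\mathbb E\|u-x\|,\qquad\|\bar u-T_k\bar u\|\le\mathbb E\big(2\|\bar u-\zeta_k\|+\|g_k\|\big),$$
and $\|\bar u-S\bar u\|\le\mathbb E(2\|\bar u-u\|+\|u-Su\|)$. With (16), these give (17) for $\omega=\alpha(q+\log M+1/\beta)$. ∎

We turn to the lower bounds. The equiangular subspaces in Step 2 below adapt the permutation-invariant example of Sun and Ye [9]. Their product turns a certain vector through a small phase while barely shortening it. We add one skew resolvent that cancels this phase.

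**Theorem 8.** *Let $M\ge10$, $1\le q\le M$ and $n\ge1$. For each row of the table, there is a finite-dimensional problem in the stated class, depending on $n$, such that*
$$\mathbb E\|x_j-x^*\|^2\gtrsim\omega.$$
*Here $j=n$ for (3). For (4) under (7), $j$ is some index in $[n,2n]$.*

| | Class | Order | $\omega$ |
|---|---|---|---|
| (i) | $\mathcal P(M,1)$ | shuffled once | $\min\{\sqrt{\alpha_n},\ \alpha_nM\}$ |
| (ii) | $\mathcal P(M,q)$ | shuffled once | $\min\{1,\ \alpha_nq\}$ |
| (iii) | $\mathcal P(M,0)$ | shuffled once | $\min\{1,\ \alpha_n/\beta_n,\ \alpha_n\log M\}$ |
| (iv) | $\mathcal P(M,0)$ | a suitable fixed order | $\min\{1,\ \alpha_nM\}$ |

*Proof.* Put $\alpha=\alpha_n$. In all four constructions, $C=H$, $A=I$, $\mu=\gamma=r_k=1$, $V\equiv w$ and $x_1=x^*=0$. Unused bifunctions are zero.

We may use projections onto closed convex cones $K$ as resolvents. Indeed, the potential bifunction of $\frac t2\operatorname{dist}(\cdot,K)^2$ has solution set $K$ and resolvent $P_K+(I-P_K)/(1+t)$. As $t\to\infty$, the finitely many iterates concerned converge, for every order, to those obtained with $P_K$. So a large finite $t$ suffices.

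In (i), (ii) and (iv) we take $f=0$, so that $S_j=I$. One of the sets will be $e^\perp$ for a unit vector $e$, and $w=e/2$. Then $x^*=0$, and (8) holds with $W=1$ whenever $t\ge1$.

*Step 1. We give a test for large error.* Suppose that, on a set of orders with probability $\gtrsim1$, there are numbers $s_j$ with $|s_j|\le\|x_j\|$ and
$$s_{j+1}-s_j\ge\alpha_j\delta-K\alpha\|x_j\|,\qquad n\le j<2n,\tag{18}$$
where $K\lesssim1$. For (3), read (18) with $j=n$ and with left side zero; then $\|x_n\|\ge\delta/K$ on this set.

For (4), sum (18) and take expectations over the set. Since $\sum_{n\le j<2n}\alpha_j\ge2/5$ and $n\alpha\le2/\kappa$, we get $\max_{n\le j\le2n}\mathbb E\|x_j\|\gtrsim\delta$. In both cases the conclusion holds with $\omega=\delta^2$.

If $\Theta$ is linear and $S_j=I$, it is enough to find a unit vector $v$, depending on the order, with
$$\|\Theta^*v-v\|\lesssim\alpha,\qquad\langle w,v\rangle\ge\delta.\tag{19}$$
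Then $s_j=\langle x_j,v\rangle$ satisfies (18). Note that $\Theta^*$ applies the adjoint factors in reverse order.

*Step 2. We prove (i).* Put
$$m=M-2,\quad\theta=\min\{\sqrt\alpha,\alpha M\},\quad\varphi=\frac{2\pi-\theta}m,\quad\zeta=e^{i\varphi},\quad b^2=\frac\varphi\theta.$$
Regard $H=\mathbb C^{m+1}$, with coordinates $\xi_0,\dots,\xi_m$, as a real Hilbert space. The system consists of:

- the subspaces $K_j=\{\xi:\xi_j=b\xi_0\}$, for $1\le j\le m$;
- the real hyperplane $e^\perp=\{\operatorname{Re}\xi_0=0\}$;
- the bifunction $F(x,y)=\langle i\theta x,y-x\rangle$, whose adjoint resolvent is the scalar $(1-i\theta)^{-1}$.

Let $\Theta_0$ be $\Theta^*$ with the projection onto $e^\perp$ deleted. It is complex linear. By symmetry, we may number the coordinates so that it meets $K_1,\dots,K_m$ in this order. Put
$$\chi=1+\frac{1-\zeta^{-1}}{b^2},\qquad\hat v=(1,\ b\chi\zeta,\ b\chi\zeta^2,\ \dots,\ b\chi\zeta^m).$$
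The projection onto $K_j$ replaces $(\xi_0,\xi_j)$ by $(1,b)(\xi_0+b\xi_j)/(1+b^2)$. In particular, it replaces $(\zeta^{j-1},b\chi\zeta^j)$ by $(\zeta^j,b\zeta^j)$. Hence
$$\Theta_0\hat v=(1-i\theta)^{-1}(e^{-i\theta},\ b\zeta,\ \dots,\ b\zeta^m).$$

We have $1\le|\chi|\le2$, and
$$|\chi-(1+i\theta)|\le\frac{\theta\varphi}2,\qquad\Big|\frac1{1-i\theta}-(1+i\theta)\Big|\le\theta^2,\qquad\Big|\frac{e^{-i\theta}}{1-i\theta}-1\Big|\le\theta^2.$$
It follows that
$$\|\Theta_0\hat v-\hat v\|\le(\theta^2+\theta\varphi)\|\hat v\|\le9\alpha\|\hat v\|,\qquad\|\hat v\|^2\le1+4mb^2\le27/\theta.$$

Let $J$ be the number of subspaces $K_j$ that precede $e^\perp$ in $\Theta^*$. Consider the event that $\pi/4\le J\varphi\le3\pi/4$ and that the scalar factor comes after $e^\perp$. The variable $J$ is uniform on $\{0,\dots,m\}$. At least $\lfloor m/4\rfloor$ of its values qualify, and all of them are at most $m/2$. So this event has probability at least $1/12$.

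On this event, put $v=i\zeta^{-J}\hat v/\|\hat v\|$. When the projection onto $e^\perp$ is reached, the zeroth coordinate is purely imaginary, so that projection has no effect. Therefore $\|\Theta^*v-v\|\le9\alpha$, while
$$\langle w,v\rangle=\frac{\sin J\varphi}{2\|\hat v\|}\ge\frac{\sqrt\theta}{15}.$$
This is (19), and (i) follows.

*Step 3. We prove (ii).* If $q\le8$, the claim follows from (i). Otherwise put $m=\min\{q,M-1\}\ge9$, $\delta^2=\min\{1,\alpha m\}$ and $\varphi=2\pi/m$.

In $H=\mathbb C\times\mathbb R$, use $e^\perp$ for $e=(-1,\delta)/\sqrt{1+\delta^2}$. Add $m$ copies of the bifunction $\langle Bx,y-x\rangle$, where $B(\xi,s)=(i\xi\tan\varphi,0)$. Each adjoint resolvent multiplies $\xi$ by $\zeta=e^{i\varphi}\cos\varphi$, and
$$c:=\zeta^m=\cos^m\varphi\ge1-2\pi^2/m.$$

Suppose that $J$ of these factors follow $e^\perp$ in $\Theta^*$, and put $\hat v=(\delta\zeta^J,1)$. The input of the projection is $(c\delta,1)$, so
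$$\Theta^*\hat v=\frac{1+c\delta^2}{1+\delta^2}\,\hat v.$$
This eigenvalue is within $20\alpha$ of $1$. With probability at least $2/5$, we have $m/4\le J\le3m/4$. Then $\operatorname{Re}\zeta^J\le0$, and $\langle w,\hat v\rangle\ge\delta\|\hat v\|/4$. So (19) applies.

*Step 4. We prove (iii).* In $\mathbb R^2$, write $e(\theta)=(\cos\theta,\sin\theta)$. Put
$$L=\lfloor\log_2M\rfloor-1,\qquad4\delta^2=\min\{1,\alpha L,\alpha/\beta_n\},\qquad\theta_i=-\delta+2\delta i/L.$$
For $0\le i\le L$, use $2^{L-i}$ copies of the cone generated by $e(\theta_i)$ and $e(\delta)$. Call $i$ its level. These cones decrease with the level, ending in the ray through $e(\delta)$.

Take $f(\xi)=\xi_2^2/2$, $\nu=1$ and $w=(0,-1)$. Then $\Omega=\{0\}$, and (8) holds with $W=1$. Moreover, $S_j=\operatorname{diag}\big(1,-\frac{1-3\beta_j}{1-\beta_j}\big)$. Hence, for the indices $j$ concerned,
$$\langle S_je(\delta),e(-\delta)\rangle\ge1-3\beta_n\delta^2\ge1-\alpha.$$

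With probability greater than $1/2$, the first cone in the sweep has level $0$. Condition on this. Only cones that set a new record level can move the point. Given the earlier records, the next record increases the level by $h$ with probability at most $2^{1-h}$. Since $\sum h^22^{1-h}=12$, the sum of the squared increases has expectation at most $12L$. By Markov's inequality, with total probability at least $1/4$ the first level is $0$ and this sum is at most $24L$.

On this event, let $\Pi$ be the product of the cosines of the successive increments of the record angles. Then $\Pi\ge1-12\alpha$ and $\Pi\ge\cos2\delta\ge1/2$. For a closed convex cone $K$ and a unit vector $y\in K$, we have $\|P_Kx\|\ge\langle x,y\rangle$. Applying this at each record gives
$$\|\Theta x\|\ge\Pi\,\langle x,e(-\delta)\rangle,\qquad\forall x\in\mathbb R^2.$$
Write $u_j=s_je(\delta)$, where $0\le s_j\le\|x_j\|$. Then
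$$s_{j+1}\ge\Pi\big(\alpha_j\sin\delta+(1-\alpha_j)(1-\alpha)s_j\big)\ge\alpha_j\delta/3+(1-14\alpha)s_j.$$
For (3), the same inequality holds with $j=n$ and $s_n$ on the left. Thus Step 1 applies.

*Step 5. We prove (iv).* Put $m=\lfloor M/2\rfloor$ and $\delta^2=\min\{1,\alpha M\}$. Let $\Theta^*$ project onto the lines through $e(\delta j/m)$, in the order $j=1,\dots,m,m-1,\dots,0$.

Take $e=(\sin\delta,-\cos\delta)$ and $v=e(0)$. Then $\Theta^*v=\cos^{2m}(\delta/m)\,v$, so $\|\Theta^*v-v\|\le\delta^2/m\le3\alpha$. Also $\langle w,v\rangle=\frac12\sin\delta$, and (19) applies. ∎

**Remark 9.** Let $M\ge10$ and $1\le q\le M$. Suppose that $\beta_n\ge\sqrt{\alpha_n}$, or that $\beta_n$ is constant (the constants then also depend on its value). By Theorems 7 and 8, the worst-case mean-square error after one shuffle has the exact order
$$\min\{1,\ \alpha_nM,\ \sqrt{\alpha_n}+\alpha_nq\},$$
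where for (4) the error is maximized over the indices in $[n,2n]$.

In particular, take (4) with constant $\beta_n$, $q=1$ and $M$ of order $\sqrt n$. Shuffling once gives $n^{-1/2}$, whereas reshuffling gives $O(n^{-1}\log n)$.

If $M$ is unrestricted, all three terms $\sqrt{\alpha_n}$, $\alpha_nq$ and $\alpha_n/\beta_n$ in Theorem 7(ii) are necessary. For $\beta_n=1/(4n)$ and $\alpha_n$ as in (7), no bound independent of $M$ tends to zero, even when $q=0$.

**Remark 10.** Two cases are not settled here. For $q=0$, Theorem 7 holds, but we do not know whether the term $\sqrt{\alpha_n}$ is sharp. For $\beta_n\ll\sqrt{\alpha_n}$ and $\log M\ll1/\beta_n$, our upper and lower bounds need not match.

## 4. Numerical Result

**Example 11.** We evaluate the closed formulas from Step 2 of Theorem 8, with $m=\alpha^{-1/2}$ and $\theta=\sqrt\alpha$.

Table 1 gives the relative change of the coordinates $\xi_1,\dots,\xi_m$ of $\hat v$ in one adjoint sweep. It is $|\chi^{-1}-1|$ without the skew factor and $|(\chi(1-i\theta))^{-1}-1|$ with it. The last column is the fraction of $\|\hat v\|^2$ that lies in the anchored coordinate $\xi_0$.

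*Table 1: The resonant vector.*

| $\alpha$ | $M$ | Without skew factor | With skew factor | $\lVert\hat v\rVert^{-2}$ |
|---|---|---|---|---|
| $10^{-2}$ | 12 | $9.52\times10^{-2}$ | $3.89\times10^{-2}$ | $1.49\times10^{-2}$ |
| $10^{-4}$ | 102 | $9.99\times10^{-3}$ | $4.13\times10^{-4}$ | $1.59\times10^{-3}$ |
| $10^{-6}$ | 1002 | $1.00\times10^{-3}$ | $4.14\times10^{-6}$ | $1.59\times10^{-4}$ |

The skew factor reduces the change per sweep from order $\sqrt\alpha$ to order $\alpha$. The vector therefore persists for about $1/\alpha$ sweeps, and the anchor builds up a squared error of order $\sqrt\alpha$.
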